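\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cs}{C^\star}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Policy Finetuning with Sharp Constants:\\
The Exact Cost of Offline Reduction and the Benefit of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
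In an episodic MDP with $S$ states, $A$ actions and horizon $H$, an $\eps$-optimal policy can be learned from $\widetilde O(H^3S\Cs/\eps^2)$ episodes of a reference policy with single-policy concentrability $\Cs$. Xie, Jiang, Wang, Xiong and Bai proved this for small $\eps$, and later work covered every $\eps$. These bounds are tight only up to logarithmic factors. We determine both the logarithm and the leading constant. The minimax number of offline episodes is
\[
\Big(\frac29+o(1)\Big)\frac{H^3S\Cs\log\min\{A,\Cs\}}{\eps^2}
\]
as $S,H,A,\Cs$ grow at arbitrary relative rates, uniformly over $\eps\le H/\log H$. The threshold is sharp. Just above it a linear program without bonuses succeeds with probability tending to one, and just below it the worst-case success probability of every offline algorithm tends to zero. We then show that interaction removes the logarithm: re-solving the same program online gives expected suboptimality $\eps$ after $O(H^3S\Cs/\eps^2)$ episodes, for $\eps\le H/\log(H\Cs)$. For $2\le\Cs\le A$ this matches the policy finetuning lower bound of Xie et al.\ up to an absolute constant, so offline reduction is suboptimal by a factor of order $\log\Cs$.
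\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent often starts with a reasonable policy already in hand. Xie et al.~\cite{xie} formalized this as \emph{policy finetuning}. The learner interacts with an unknown MDP and knows a reference policy $\mu$, whose visitation distributions cover those of an optimal policy up to a factor $\Cs$. The simplest strategy, \emph{offline reduction}, runs $\mu$ in every episode and passes the data to an offline RL algorithm.

Their main theorem \cite[Theorem~2]{xie} shows that offline reduction finds an $\eps$-optimal policy from $\widetilde O(H^3S\Cs/\eps^2+H^{5.5}S\Cs/\eps)$ episodes. Li et al.~\cite{li} removed the second term. In the other direction, every finetuning algorithm needs $\Omega(H^3S\min\{\Cs,A\}/\eps^2)$ episodes \cite[Theorem~3]{xie}.

The upper and lower bounds differ by unspecified constants and by logarithms of the problem size. When $\Cs\le A$, any benefit of interaction must lie inside this gap, so the bounds cannot tell us whether there is one. We therefore ask:
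\begin{quote}
\emph{Exactly how many episodes does offline reduction need, and can an interactive learner use fewer?}
\end{quote}

Write $K=\min\{A,\Cs\}$. Our results are the following.
\begin{itemize}
\item We give a polynomial-time offline algorithm, \textsc{Cap-LP}, whose suboptimality after $n$ episodes has leading term $\frac{\sqrt2}{3}\sqrt{H^3S\Cs\log K/n}$ (Section~\ref{sec:off}). The guarantee is non-asymptotic, and the algorithm needs neither $\mu$ nor $\Cs$.
\item We prove a lower bound with the same constant, in the form of a strong converse (Section~\ref{sec:low}). The offline sample complexity is thus $(\frac29+o(1))H^3S\Cs\log K/\eps^2$ at every fixed confidence level.
\item We give a hybrid algorithm, \textsc{Greedy-Cap-LP}, that uses $O(H^3S\Cs/\eps^2)$ episodes with no logarithmic factor (Section~\ref{sec:hyb}). When $1\ll\Cs\ll A$, it beats every offline reduction and every purely online algorithm by an unbounded factor in the worst case.
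\end{itemize}

\subsection{Related work}

\paragraph{Offline RL}
Rashidinejad et al.~\cite{rash} analyzed pessimistic value iteration under single-policy concentrability. The optimal power of $H$ was obtained in \cite{xie,yin,shi} for restricted ranges of $\eps$. The strongest earlier result is that of Li et al.~\cite{li}, which covers all $\eps\le H$ and also applies to a smaller, clipped coefficient that we do not treat. It is optimal up to logarithms, as is the guarantee in the recent monograph~\cite{mono}. For discounted and average-reward MDPs with an oblivious generative model, Zurek and Chen~\cite{zurek} determine the sample complexity up to absolute constants. We know of no earlier exact leading constant under single-policy concentrability.

\paragraph{Linear programs and clipped occupancies}
Offline RL by linear programming with bounded density ratios is developed in \cite{zhan,ozd}, and our program belongs to that family. The feasible point we use for comparison is an empirical version of the recursively clipped occupancy of Huang, Chen and Jiang~\cite{huang}. Our analysis sharpens the total variance argument of \cite{azar} and uses offset processes in the spirit of \cite{liang}.

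\paragraph{Benefits of interaction}
Hybrid RL is known to help under partial coverage and in instance-dependent terms \cite{lihyb,wag}. Our separation is in the worst case, under the original assumption of \cite{xie}. In bandits, the logarithmic advantage of adaptive over uniform sampling is classical \cite{even,jam}, and exact constants are studied in \cite{hass}. Our online analysis separates underestimation of optimal actions from overestimation of played actions, as does that of MOSS~\cite{moss}. Random walks were used to analyze greedy bandit algorithms in \cite{bayati}.

\section{Preliminaries}

\paragraph{Markov decision processes}
An MDP $M$ has a state space $\cS$ of size $S$, actions $[A]$, horizon $H$, and a fixed initial state $s_1$. We write $x=(h,s,a)$ for a step--state--action triple. When $h,s,a$ appear together with $x$, they are its coordinates. Triple $x$ has a next-state distribution $P_x$ and a deterministic reward $r_x\in[0,1]$, revealed when $x$ is visited. The mean and variance of $f:\cS\to\mathbb R$ under $P_x$ are $P_xf$ and $\V_xf$.

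\paragraph{Policies and values}
Policies are Markov and may be randomized. We write $V_h^\pi$ for the value function of $\pi$, $V_h^\star=\max_\pi V_h^\pi$, and $d_x^\pi$ for the probability that $\pi$ visits $x$. A policy is $\eps$-optimal if $V_1^\star(s_1)-V_1^\pi(s_1)\le\eps$.

\paragraph{Miscellaneous}
Logarithms are natural, $y_+=\max\{y,0\}$, and $c$ is an absolute constant that may change between occurrences. With $n$ the number of episodes of $\mu$, we set
\[
D=HS,\qquad K=\min\{A,\Cs\},\qquad \iota=\log\big(e+\min\{A,n/S\}\big).
\]

\subsection{Policy finetuning}
A finetuning algorithm knows $\mu$, chooses a policy for each episode, and finally outputs a policy $\hpi$. An offline algorithm receives $n$ independent episodes of $\mu$ and outputs $\hpi$. We use the same assumption as \cite{xie}.

\begin{assumption}[Single-policy concentrability]\label{ass}
For some deterministic optimal policy $\pi_\star$, we have $d_x^{\pi_\star}\le\Cs d_x^\mu$ for every $x$.
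\end{assumption}

For given $S,A,H$, let $\mathcal M_{\Cs}$ be the set of pairs $(M,\mu)$ satisfying Assumption~\ref{ass}. Let $n_{\rm off}(\eps,\delta)$ be the least $n$ for which some offline algorithm is $\eps$-optimal with probability at least $1-\delta$ on every pair in $\mathcal M_{\Cs}$.

\section{Sharp offline learning via capped flows}\label{sec:off}

Pessimistic value iteration uses confidence intervals that hold at all triples simultaneously, and the resulting union bound enters the leading term. We instead limit how much the learned policy may rely on each sample, and control only the total error.

\paragraph{The capped linear program}
Let $N_x$ be the number of visits to $x$ in the $n$ episodes of $\mu$. Given $m>0$ and transition estimates $\hP_x$, the program $\mathrm{LP}(m,\hP)$ maximizes $J(q)=\frac1H\sum_xq_xr_x$ over vectors $q\ge0$ supported on $\{x:N_x\ge1\}$, subject to
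\begin{gather}
\sum_aq_{1,s,a}\le\mathbf 1\{s=s_1\},\qquad
\sum_aq_{h+1,s',a}\le\sum_{s,a}q_{h,s,a}\hP_{h,s,a}(s'),\label{eq:flow}\\
\sum_{a:\,N_{h,s,a}\ge1}\frac{q_{h,s,a}}{N_{h,s,a}}\le\frac1m\label{eq:cap}
\end{gather}
at all steps and states. Constraint \eqref{eq:flow} makes $q$ an occupancy measure of the empirical MDP that is allowed to lose mass. In \eqref{eq:cap}, the actions at a state share one budget, and $m$ plays the role of the effective sample size $n/\Cs$. The policy $\pi^q$ plays $a$ at $(h,s)$ with probability proportional to $q_{h,s,a}$, and plays uniformly if these all vanish.

To choose $m$ from the data, we use a slack parameter $\alpha\in(0,1/8]$ and the penalty
\begin{equation}\label{eq:pen}
\pen(m,z)=\Big(\frac13+\alpha\Big)\sqrt{\frac{2D\log\min\{A,n/m\}}{m}}
+c_0\bigg(\sqrt{\frac{D+z}{m}}+\frac{D\iota+z}{\alpha m}\bigg),
\end{equation}
where $c_0\ge1$ is the absolute constant from Lemma~\ref{lem:cert}.

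\begin{algo}[\textsc{Cap-LP}]\label{alg:off}
The input is $n$ episodes, $\alpha\in(0,1/8]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item Compute the counts $N_x$ and the empirical transitions $\hP_x$ from all the data.
\item For $j=1,\dots,1+\lceil\log_{1+\alpha}n\rceil$, set $m_j=n(1+\alpha)^{-j}$ and $z_j=\log(8j^2/\delta)$, and let $q^j$ solve $\mathrm{LP}(m_j,\hP)$.
\item Return $\hpi=\pi^{q^j}$ for an index $j$ maximizing $J(q^j)-\pen(m_j,z_j)$.
\end{enumerate}
\end{algo}

\begin{theorem}[Offline learning with the sharp constant]\label{thm:off}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, Algorithm~\ref{alg:off} satisfies
\[
V_1^\star(s_1)-V_1^{\hpi}(s_1)\le
\Big(\frac{\sqrt2}{3}+c\alpha\Big)\sqrt{\frac{H^3S\Cs\log K}{n}}
+c\sqrt{\frac{H^2\Cs(HS+z)}{n}}
+c\,\frac{H^2\Cs(S\iota+z)}{\alpha n},
\]
where $z=\log\frac{\log(e\Cs)}{\alpha\delta}$. If $\Cs$ is known, solving the single program with $m=n/((1+\alpha)\Cs)$ gives the same bound with $z=\log(5/\delta)$.
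\end{theorem}

The proof is in Appendix~\ref{app:off}. The theorem places no restriction on $n,S,A,H$ or $\Cs$. Its first term has no logarithm of $S$, $H$, $n$ or $1/\delta$. Its last term corresponds to $\widetilde O(H^2S\Cs/\eps)$ episodes, compared with $\widetilde O(H^{5.5}S\Cs/\eps)$ in \cite{xie}.

\paragraph{Where the constant comes from}
Let $\varsigma_h^2=\sum_{s,a}d_x^{\pi_\star}\V_xV_{h+1}^\star$. Informally, choosing among $K$ actions at each state of step $h$ costs $\varsigma_h\sqrt{2S\Cs\log K/n}$. The usual total variance bound gives $\sum_h\varsigma_h\le H^{3/2}/2$ at best. It ignores the fact that little reward remains at stake late in an episode. Our weighted version, Lemma~\ref{lem:var}, implies $\sum_h\varsigma_h\le H^{3/2}/3$, and the extremal profile is $\varsigma_h\approx\sqrt H-\sqrt h$. This gives $2\cdot(1/3)^2=2/9$.

\section{Lower bound for offline reduction}\label{sec:low}

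Neither the logarithm nor the constant in Theorem~\ref{thm:off} can be improved, even if a small success probability is acceptable.

\begin{theorem}[Strong converse]\label{thm:low}
For every $\eta\in(0,1)$ there is a number $M_\eta$ with the following property. Suppose that $\min\{S,H,K,H/\eps\}\ge M_\eta$ and
\[
n\le(1-\eta)\,\frac29\,\frac{H^3S\Cs\log K}{\eps^2}.
\]
Then every offline algorithm, even one that knows $\mu$ and the rewards, is $\eps$-optimal with probability at most $\eta$ on some pair in $\mathcal M_{\Cs}$.
\end{theorem}

\begin{corollary}[Exact offline sample complexity]\label{cor:off}
Fix $\delta\in(0,1)$. As $\min\{S,H,A,\Cs\}\to\infty$, uniformly over $0<\eps\le H/\log H$,
\[
n_{\rm off}(\eps,\delta)=\Big(\frac29+o(1)\Big)\frac{H^3S\Cs\log\min\{A,\Cs\}}{\eps^2}.
\]
\end{corollary}

Both are proved in Appendix~\ref{app:low}. No relation among $S,H,A,\Cs$ is required.

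\paragraph{Proof intuition; the hard instance}
As in \cite{xie}, we embed about $HS$ bandit problems in one MDP. To obtain the constant we replace their absorbing good and bad states by two classes of bandit states, one paying reward $1$ and the other $0$. At step $h$ the agent changes class with probability about $1/(4h)$, which produces the extremal variance profile. At each state one hidden action slightly favors the paying class.

\section{Hybrid offline/online algorithm without the logarithm}\label{sec:hyb}

The factor $\log K$ is the price of trusting actions that look good by chance. An interactive learner can play those actions and correct their estimates. It turns out that acting greedily is enough, provided the caps stay at their offline values.

\begin{algo}[\textsc{Greedy-Cap-LP}]\label{alg:hyb}
The input is $\mu$, $\Cs$ and $n$.
\begin{enumerate}
\item Play $\mu$ for $n$ episodes. Freeze the counts $N_x$ in \eqref{eq:cap} and set $m=n/(2\Cs)$.
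\item For $t=1,\dots,n$, compute the empirical transitions $\hP^t$ from all episodes so far, let $q^t$ solve $\mathrm{LP}(m,\hP^t)$, and play $\pi^t=\pi^{q^t}$ for one episode.
\item Return $\hpi=\pi^t$ for a uniformly random $t\in[n]$.
\end{enumerate}
\end{algo}

\begin{theorem}[Hybrid learning]\label{thm:hyb}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:hyb} uses $2n$ episodes and satisfies
\[
\E\big[V_1^\star(s_1)-V_1^{\hpi}(s_1)\big]\le c\sqrt{\frac{H^3S\Cs}{n}}+c\,\frac{H^2S\Cs\iota}{n}.
\]
In particular, if $H\ge3$ and $\eps\le H/\log(H\Cs)$, then $O(H^3S\Cs/\eps^2)$ episodes give expected suboptimality at most $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:hyb}.

\paragraph{Comparison with the two baselines}
Theorem~3 of \cite{xie} states that for $S,H\ge3$, $A,\Cs\ge2$ and $\eps\le1/12$, any finetuning algorithm with expected suboptimality below $\eps$ throughout $\mathcal M_{\Cs}$ uses $\Omega(H^3S\min\{\Cs,A\}/\eps^2)$ episodes. Theorem~\ref{thm:hyb} therefore gives the following.

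\begin{corollary}\label{cor:hyb}
Let $S,H\ge3$, $2\le\Cs\le A$ and $\eps\le\min\{1/12,H/\log(H\Cs)\}$. The minimax number of finetuning episodes for expected suboptimality $\eps$ on $\mathcal M_{\Cs}$ is $\Theta(H^3S\Cs/\eps^2)$, with absolute constants.
\end{corollary}

For large $S,H,\Cs$, Theorem~\ref{thm:low} shows that offline reduction needs more episodes by a factor of order $\log\Cs$. An algorithm that ignores $\mu$ must handle every MDP, since $(M,\pi_\star)\in\mathcal M_{\Cs}$ for all $M$. By the cited bound with $\Cs=A$, it needs more episodes by a factor of order at least $A/\Cs$. Xie et al.\ concluded that one of these two baselines is always optimal up to logarithms. Our results show that the qualification is necessary.

\section{Conclusion \& discussions}

We identified the leading constant of offline RL under single-policy concentrability, and showed that interaction saves a factor of order $\log\Cs$ when $\Cs\le A$. Our guarantees concern the output policy; we do not study the stepwise value estimates that \cite{xie} also provide. The constant $2/9$ is asymptotic, and we have not determined its analogue for fixed $K$. We also leave open the exact constant for interactive learners, the logarithms in the finetuning complexity when $\Cs\gg A$, and whether Theorem~\ref{thm:hyb} can be attained without knowing $\Cs$.

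\appendix

\section{Technical tools}

\paragraph{Normalization}
Put $\rho_x=r_x/H$, $\tau_h=(H-h+1)/H$ and $v_h=V_h^\star/H\in[0,\tau_h]$. Define
\[
g_x=v_h(s)-\rho_x-P_xv_{h+1}\ge0,\qquad \sigma_x^2=\V_xv_{h+1},\qquad W_h^\pi=v_h-V_h^\pi/H.
\]
The Bellman equations give $0\le W_h^\pi\le v_h$ and
\begin{equation}\label{eq:W}
W_h^\pi(s)=\sum_a\pi_h(a|s)\big(g_x+P_xW_{h+1}^\pi\big),\qquad g_x+P_xW_{h+1}^\pi\in[0,1].
\end{equation}
All sequences of functions $F=(F_h)$ below have $F_{H+1}=0$.

\paragraph{Probability space}
We use the usual stack model \cite[Section~4.6]{ls}. Each triple $x$ has its own independent i.i.d.\ sequence of draws from $P_x$, and the $k$th visit to $x$ uses the $k$th draw. Let $\hP_{x,k}$ be the empirical distribution of the first $k$ draws. Let $\cF_h$ be generated by the stacks of steps before $h$ and all the random seeds with which $\mu$ selects actions. The counts $N_x$ at step $h$ are $\cF_h$-measurable, and the stacks of step $h$ are independent of $\cF_h$.

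Call $\hP$ \emph{admissible} if, whenever $N_x\ge1$, we have $\hP_x=\hP_{x,k_x}$ for some $k_x\ge N_x$. Both algorithms use only admissible estimates. Call $q\ge0$ \emph{$m$-capped} if it is supported on $\{N_x\ge1\}$ and satisfies \eqref{eq:cap}. Sums weighted by such a vector run over its support. We write
\[
\ip qu=\sum_xq_xu_x,\qquad
\cL_q(F)=\sum_xq_x\big(\hP_xF_{h+1}-F_h(s)\big),\qquad
\xi_x=(\hP_x-P_x)v_{h+1}.
\]

\begin{lemma}[Uniform concentration]\label{lem:unif}
For each $\beta\in(0,1]$ there are nonnegative random variables $G(\beta)$ and $G^\star(\beta)$ with
\[
\E e^{G(\beta)/32}\le e^{3D\iota},\qquad \E e^{G^\star(\beta)/32}\le e^{3D},
\]
such that, simultaneously for all $m>0$, all $m$-capped $q$, all admissible $\hP$ and all $f_h:\cS\to[-1,1]$,
\[
\Big|\sum_xq_x(\hP_x-P_x)f_{h+1}\Big|\le\beta\sum_xq_x\V_xf_{h+1}+\frac{G(\beta)}{\beta m}.
\]
If $q$ is supported on the actions of $\pi_\star$, then $G^\star$ may replace $G$.
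\end{lemma}

\begin{proof}
Fix $h$ and condition on $\cF_h$. A \emph{selection} $I$ is a set of step-$h$ triples with $N_x\ge1$, containing at most one triple per state. At most $\min\{SA,n\}$ triples of step $h$ have $N_x\ge1$. By the AM--GM inequality there are at most $(1+\min\{A,n/S\})^S\le e^{S\iota}$ selections. Define
\[
R_I(f)=\sum_{x\in I}\sup_{k\ge N_x}\beta N_x(\hP_{x,k}-P_x)f,\qquad
\|f\|_I^2=\beta^2\sum_{x\in I}N_x\V_xf,
\]
and $G_h=\max_I\sup_{f\in[-1,1]^S}\big(R_I(f)-\|f\|_I^2\big)$. By \eqref{eq:cap}, the vector $(mq_x/N_x)_{s,a}$ is a convex combination of indicators of selections. Applying the definition of $G_h$ to $\pm f_{h+1}$ gives the claimed inequality with $G=\sum_hG_h$.

To bound $G_h$, fix $I$ and $y>0$, and let $\mathcal B=\{f\in[-1,1]^S:\|f\|_I^2\le y\}$. This is a symmetric convex body, so it contains a $1/2$-net of size at most $5^S$ in the norm whose unit ball is $\mathcal B$. Since $R_I$ is sublinear, $\sup_{\mathcal B}R_I$ is at most twice its maximum on the net.

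Suppose $\sup_{\mathcal B}R_I\le y$. For $f\in[-1,1]^S\setminus\mathcal B$, rescaling $f$ into $\mathcal B$ gives $R_I(f)\le\sqrt y\,\|f\|_I\le\|f\|_I^2$. Hence $R_I(f)-\|f\|_I^2\le y$ on the whole cube.

Now fix $f\in\mathcal B$. The sample means $\hP_{x,k}f$, $k\ge N_x$, form a reverse martingale. Doob's $L^2$ inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give
\[
\E\sup_{k\ge N_x}e^{\beta N_x(\hP_{x,k}-P_x)f/4}
\le4\,\E e^{\beta N_x(\hP_{x,N_x}-P_x)f/4}\le4e^{\beta^2N_x\V_xf/16}.
\]
The stacks are independent, so $\Pr(R_I(f)>y/2)\le4^Se^{y/16-y/8}$. A union bound over selections and net points yields
\[
\Pr(G_h>y\mid\cF_h)\le20^Se^{S\iota-y/16}\le e^{4S\iota-y/16}.
\]
Integrating, $\E[e^{G_h/32}\mid\cF_h]\le2e^{2S\iota}\le e^{3S\iota}$. Since $G_h$ is $\cF_{h+1}$-measurable, these bounds multiply over $h$. For $G^\star$, allow only the actions of $\pi_\star$. There are then at most $2^S$ selections, so $1$ replaces $\iota$.
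\end{proof}

\begin{lemma}[Flow inequality]\label{lem:flow}
Let $q$ be feasible for $\mathrm{LP}(m,\hP)$ and let $F_h\ge0$. Then
\[
J(q)\le F_1(s_1)+J(q')+\cL_{q'}(F)
\]
holds both for $q'=q$ and for $q'_x=q_x\mathbf 1\{F_h(s)<\tau_h\}$.
\end{lemma}

\begin{proof}
Multiply each constraint in \eqref{eq:flow} by the value of $F$ at its step and state, and sum. This gives $F_1(s_1)+\cL_q(F)\ge0$, which is the first case. Applying it to $F_h'=\min\{F_h,\tau_h\}$ gives
\[
J(q)\le F_1(s_1)+\sum_xq_x\big(\rho_x+\hP_xF'_{h+1}-F'_h(s)\big).
\]
If $F_h(s)\ge\tau_h$, the bracket is at most $1/H+\tau_{h+1}-\tau_h=0$. Otherwise it is at most $\rho_x+\hP_xF_{h+1}-F_h(s)$.
\end{proof}

The next lemma carries Bellman inequalities from the true MDP to the empirical one. We bend the value functions slightly, so that their curvature cancels the variance term in Lemma~\ref{lem:unif}. For $\alpha\in(0,1/8]$ define
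\[
\phi(y)=\frac{y+\alpha y^2}{1+2\alpha}\quad(0\le y\le1),\qquad
\chi(y)=\int_0^y\big(1+\alpha(1-t)_+\big)\,dt\quad(y\ge0).
\]
The function $\phi$ is convex, increasing and $1$-Lipschitz, with $y/(1+2\alpha)\le\phi(y)\le y$. The function $\chi$ is concave, with slope in $[1,1+\alpha]$.

\begin{lemma}[Transfer]\label{lem:tr}
Let $\hP$ be admissible. Let $q$ be $m$-capped and of the form $q_x=\bar q_h(s)\pi_h(a|s)$ for a policy $\pi$. Put $\cE=4G(\alpha/4)/(\alpha m)$.
\begin{enumerate}
\item[(a)] $J(q)+\cL_q(v)=\ip q{\xi-g}$.
\item[(b)] $-\cL_q(\phi(W^\pi))\le\ip qg+\cE$.
\item[(c)] Let $B_h:\cS\to[0,1]$ and $u_x,u'_x\ge0$. Suppose that, whenever $\bar q_h(s)>0$,
\[
\sum_a\pi_h(a|s)(u_x+P_xB_{h+1})\le B_h(s)+\sum_a\pi_h(a|s)u_x'.
\]
Then $\cL_q(\chi(B))\le\ip q{2u'-u}+2\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions.

For (b), write $W=W^\pi$. By \eqref{eq:W}, convexity and the Lipschitz property,
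\[
\phi(W_h(s))\le\sum_a\pi_h(a|s)\big(g_x+\phi(P_xW_{h+1})\big).
\]
Since $\phi$ is quadratic and $1$-Lipschitz,
\[
\phi(P_xW_{h+1})=P_x\phi(W_{h+1})-\tfrac{\alpha}{1+2\alpha}\V_xW_{h+1}
\le P_x\phi(W_{h+1})-\tfrac\alpha4\V_x\phi(W_{h+1}).
\]
Sum against $q$ and apply Lemma~\ref{lem:unif} with $f=\phi(W)$ and $\beta=\alpha/4$.

For (c), apply Lemma~\ref{lem:unif} with the same $\beta$ to $f=\chi(B)/2$, whose variance is at most that of $B$. Since $\chi(y)=(1+\alpha)y-\alpha y^2/2$ on $[0,1]$,
\[
\sum_xq_x\hP_x\chi(B_{h+1})
\le\sum_xq_x\Big(P_x\chi(B_{h+1})+\frac\alpha2\V_xB_{h+1}\Big)+2\cE
=\sum_xq_x\chi(P_xB_{h+1})+2\cE.
\]
The slope of $\chi$ is at least $1$, so $\chi(P_xB_{h+1})\le\chi(u_x+P_xB_{h+1})-u_x$. By concavity, the hypothesis, and the fact that the slope is at most $2$,
\[
\sum_a\pi_h(a|s)\chi(u_x+P_xB_{h+1})\le\chi(B_h(s))+2\sum_a\pi_h(a|s)u'_x
\]
whenever $\bar q_h(s)>0$. Combining these inequalities proves (c).
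\end{proof}

These lemmas hold pathwise, so $q,\pi,B,u,u'$ may depend on the data.

\section{Proof of Theorem~\ref{thm:off}}\label{app:off}

\subsection{Some lemmas}

\begin{lemma}[Weighted total variance]\label{lem:var}
For $\omega>0$, let $w_h=(1+\omega-\sqrt{h/H})^{-1}$ for $0\le h\le H$. Then $\sum_{h=1}^H1/w_h\le(\frac13+\omega)H$. Moreover, there are functions $B_h:\cS\to[0,\frac13]$ such that, for every $x$,
\begin{equation}\label{eq:var}
w_h\sigma_x^2+P_xB_{h+1}\le B_h(s)+g_x/\omega.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{h=1}^H\sqrt{h/H}\ge2H/3$. For the second, set
\[
\nu_h=\frac1{w_{h-1}}-\frac1{w_h}=\frac{1}{\sqrt H(\sqrt h+\sqrt{h-1})},\qquad
\kappa_h=\sum_{j=h}^H\frac1{4H^2\nu_j}.
\]
By concavity, $\sqrt j+\sqrt{j-1}\le2\int_{j-1}^j\sqrt t\,dt$, so $\kappa_1\le1/3$. Define
\[
X_h=v_h-\tau_h/2\in[-\tfrac12,\tfrac12],\qquad B_h=\kappa_h-w_{h-1}X_h^2\le\tfrac13.
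\]
We have $X_h(s)-g_x=P_xX_{h+1}+(\rho_x-\frac1{2H})$ and $|\rho_x-\frac1{2H}|\le\frac1{2H}$. Since $1/w_{h-1}=1/w_h+\nu_h$, the Cauchy--Schwarz inequality gives
\[
w_{h-1}(X_h(s)-g_x)^2\le w_h(P_xX_{h+1})^2+\frac1{4H^2\nu_h}.
\]
Also $(X_h(s)-g_x)^2\ge X_h(s)^2-g_x$. Therefore
\[
w_h\sigma_x^2+P_xB_{h+1}=\kappa_{h+1}-w_h(P_xX_{h+1})^2
\le\kappa_h-w_{h-1}X_h(s)^2+w_{h-1}g_x.
\]
This implies \eqref{eq:var}, as $w_{h-1}\le1/\omega$. Finally, $B_h\ge0$ follows from \eqref{eq:var} by backward induction, using at each state an action with $g_x=0$.
\end{proof}

\begin{lemma}[Variance in the dataset]\label{lem:budget}
We have $\E\sum_xN_x\sigma_x^2\le3n$ and $\Pr(\sum_xN_x\sigma_x^2>12n)\le e^{-n}$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_H$ be one episode of $\mu$, and put $y_h=\sigma_{x_h}^2$. Take $\omega=1$ in \eqref{eq:var}, so that $w_h\ge1/2$. Telescoping and using \eqref{eq:W},
\[
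\E\Big[\sum_{j\ge h}y_j\,\Big|\,x_1,\dots,x_h\Big]\le2\big(\tfrac13+1\big)\le3.
\]
This proves the first claim. For the second we use Khas'minskii's moment argument. Conditioning repeatedly,
\[
\E\Big(\sum_hy_h\Big)^k\le k!\sum_{h_1\le\dots\le h_k}\E[y_{h_1}\cdots y_{h_k}]\le k!\,3^k.
\]
Thus $\E\exp(\sum_hy_h/6)\le2$. The episodes are independent, so the probability in question is at most $2^ne^{-2n}\le e^{-n}$.
\end{proof}

\begin{lemma}[Feasible flows do not overfit]\label{lem:cert}
There is an absolute constant $c_0$ in \eqref{eq:pen} for which the following holds. Fix $0<m\le n$ and $z\ge1$, and let $\hP_x=\hP_{x,N_x}$. With probability at least $1-3e^{-z}$, every feasible point $q$ of $\mathrm{LP}(m,\hP)$ satisfies
\[
(1-4\alpha)W_1^{\pi^q}(s_1)\le v_1(s_1)-J(q)+\pen(m,z).
\]
\end{lemma}

\begin{proof}
If $m<4(D\iota+z)$, then $\pen(m,z)\ge2$ and the claim follows from $J(q)\le1$. Assume otherwise, and set
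\[
L=1+\log\min\{A,n/m\},\quad
\lambda=\sqrt{\frac{2(DL+z)}m},\quad
\omega=\frac\lambda\alpha+\frac1{\sqrt L},\quad
\gamma=\frac{(1+\alpha)\lambda}2.
\]
Since $m\ge S$, we have $1\le L\le2\iota$, and so $\gamma\le\lambda\le1$. Take $w_h$ and $B_h$ from Lemma~\ref{lem:var} with this $\omega$, and put $u_x=w_h\sigma_x^2$.

\emph{Step 1: reduction to the noise in $v$.}
Write $W=W^{\pi^q}$ and consider
\[
F=v+\gamma\chi(B)-(1-2\alpha)\phi(W).
\]
This is nonnegative because $\phi(W)\le W\le v$. Apply Lemma~\ref{lem:flow} with $q'=q$, and then Lemma~\ref{lem:tr} with $u'=g/\omega$. The coefficient of $\ip qg$ is $-1+2\gamma/\omega+(1-2\alpha)$, which is nonpositive since $\lambda/\omega\le\alpha$. Using $(1-2\alpha)/(1+2\alpha)\ge1-4\alpha$, we obtain
\begin{equation}\label{eq:step1}
(1-4\alpha)W_1(s_1)\le v_1(s_1)-J(q)+\frac{(1+\alpha)^2\lambda}6+\ip q{\xi-\gamma u}+3\cE.
\end{equation}

\emph{Step 2: one maximum per state.}
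Let $\lambda_h=\lambda w_h$. Since $w_h\le1/\omega$, we have $\lambda_h\le\alpha$ and $\lambda_h^2\le\lambda^2L$. Bennett's bound on the moment generating function gives
\[
\Lambda_x:=\log P_xe^{\lambda_h(v_{h+1}-P_xv_{h+1})}
\le(e^{\lambda_h}-1-\lambda_h)\sigma_x^2\le\frac{1+\alpha}2\lambda_h^2\sigma_x^2.
\]
Put $Z_x=N_x(\lambda_h\xi_x-\Lambda_x)$, with $Z_x=0$ if $N_x=0$, and let $\bar Z_{h,s}=\max_a(Z_x)_+$. For $N_x\ge1$ we have $\xi_x-\gamma u_x\le Z_x/(\lambda_hN_x)$. The cap \eqref{eq:cap} therefore gives
\begin{equation}\label{eq:step2}
\ip q{\xi-\gamma u}\le\frac1{\lambda m}\sum_{h,s}\frac{\bar Z_{h,s}}{w_h}.
\end{equation}
The right side does not depend on $q$.

Given $\cF_h$, the variables $Z_x$ of step $h$ are independent, with $\E[e^{Z_x}\mid\cF_h]=1$ and $\E[Z_x\mid\cF_h]=-N_x\Lambda_x$. We have the two pointwise bounds
\[
e^{\bar Z_{h,s}}\le1+\sum_ae^{Z_x},\qquad
e^{\bar Z_{h,s}}\le2+2\sum_a(e^{Z_x}-1-Z_x).
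\]
The second uses $e^y\ge2y$ and $e^y-1-y\ge0$. With $T_{h,s}=\sum_aN_x\Lambda_x$, it follows that
\[
\log\E[e^{\bar Z_{h,s}}\mid\cF_h]\le\ell_{h,s}:=\log\big(2+2\min\{A,T_{h,s}\}\big).
\]
The numbers $1/((1+\omega)w_h)$ lie in $(0,1]$. Jensen's inequality, independence across states and successive conditioning over $h$ give
\[
\E\exp\Big(\sum_{h,s}\frac{\bar Z_{h,s}-\ell_{h,s}}{(1+\omega)w_h}\Big)\le1.
\]
So, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:mart}
\sum_{h,s}\frac{\bar Z_{h,s}}{w_h}\le\sum_{h,s}\frac{\ell_{h,s}}{w_h}+(1+\omega)z.
\end{equation}

\emph{Step 3: the effective number of actions.}
Since $z\le m\le n$, Lemma~\ref{lem:budget} shows that with probability at least $1-e^{-z}$,
\[
\sum_{h,s}T_{h,s}\le12\lambda^2Ln=D\bar T,\qquad\text{where }\bar T=24L(L+z/D)\,n/m.
\]
Considering $T_{h,s}\le\bar T$ and $T_{h,s}>\bar T$ separately gives $\ell_{h,s}\le\log(2+2\min\{A,\bar T\})+T_{h,s}/\bar T$. Moreover,
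\[
\log(2+2\min\{A,\bar T\})\le\log\big(50L(L+z/D)\min\{A,n/m\}\big)\le L+3+2\log L+z/D.
\]
Substitute these bounds in \eqref{eq:mart}. For the term $L$ use $\sum_h1/w_h\le(\frac13+\omega)H$, and for the other terms use $1/w_h\le1+\omega$. Since $4+2\log L\le4\sqrt L$, we get
\[
\sum_{h,s}\frac{\bar Z_{h,s}}{w_h}\le\Big(\frac13+\omega\Big)DL+(1+\omega)\big(4D\sqrt L+2z\big).
\]
Divide by $\lambda m$ and use $\lambda^2m=2(DL+z)$. Then \eqref{eq:step2} becomes
\[
\ip q{\xi-\gamma u}\le\frac\lambda6+3\sqrt{\frac Dm}+2\sqrt{\frac zm}+\frac52\,\omega\lambda.
\]

\emph{Step 4: collecting terms.}
By the definitions of $\omega$ and $\lambda$,
\[
\omega\lambda\le\frac{4D\iota+2z}{\alpha m}+\sqrt{\frac{2(D+z)}m},\qquad
\lambda\le\sqrt{\frac{2D\log\min\{A,n/m\}}m}+\sqrt{\frac{2(D+z)}m}.
\]
By Lemma~\ref{lem:unif}, $\cE\le128(3D\iota+z)/(\alpha m)$ with probability at least $1-e^{-z}$. Finally, $\frac{(1+\alpha)^2}6+\frac16\le\frac13+\alpha$. Substituting into \eqref{eq:step1} proves the lemma.
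\end{proof}

It remains to show that the program has a good feasible point. In the next two lemmas, $x$ ranges only over the triples $(h,s,\pi_{\star,h}(s))$. Write $d_x=d_x^{\pi_\star}$, and define the \emph{deficit}
\[
\Delta=\sum_x(md_x-N_x)_+.
\]

\begin{lemma}[Deficit]\label{lem:def}
If $\alpha\in(0,1]$ and $m\le n/((1+\alpha)\Cs)$, then $\E e^{\alpha\Delta/H}\le2^S$.
\end{lemma}

\begin{proof}
Let $\Delta_h$ be the contribution of step $h$. It is the maximum of $md(I)-N(I)$ over the $2^S$ sets $I$ of triples at that step, where $d(I)$ and $N(I)$ denote sums over $I$. By Assumption~\ref{ass}, $N(I)$ is binomial with mean at least $(1+\alpha)md(I)$. Since $1-e^{-\alpha}\ge\alpha/(1+\alpha)$,
\[
\E e^{\alpha(md(I)-N(I))}\le\exp\big(\alpha md(I)-(1-e^{-\alpha})\E N(I)\big)\le1.
\]
Hence $\E e^{\alpha\Delta_h}\le2^S$. By convexity, $e^{\alpha\Delta/H}\le\frac1H\sum_he^{\alpha\Delta_h}$.
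\end{proof}

\begin{lemma}[A good feasible flow]\label{lem:comp}
For every $m>0$, every $\beta\in(0,1/4]$ and every admissible $\hP$, the optimal value $J^{\max}$ of $\mathrm{LP}(m,\hP)$ satisfies
\[
v_1(s_1)-J^{\max}\le4\beta+\frac{2G^\star(\beta)}{\beta m}+\frac{2\Delta}m.
\]
\end{lemma}

\begin{proof}
Define $q$ on the actions of $\pi_\star$, forward in time. Let $q_x$ be the smaller of $N_x/m$ and the inflow to $(h,s)$, that is, the right side of \eqref{eq:flow}. This $q$ is feasible. Call $x$ \emph{full} if $q_x=N_x/m$; in particular, triples with $N_x=0$ are full. Backward in time, define
\[
U_h(s)=\begin{cases}0&\text{if $x$ is full,}\\ \rho_x+\hP_xU_{h+1}&\text{otherwise.}\end{cases}
\]
Then $0\le U_h\le\tau_h$. At each state, either $U_h(s)=0$ or $q_x$ equals the inflow. Telescoping gives $\cL_q(U)=-U_1(s_1)$.

Let $\bar d_x=\min\{d_x,N_x/m\}$. This vector is $m$-capped, and $\sum_x(d_x-\bar d_x)=\Delta/m$. The quantity $\rho_x+\hP_xU_{h+1}-U_h(s)$ is nonnegative and vanishes unless $x$ is full. At full triples $q_x\ge\bar d_x$. Hence
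\[
J(q)=U_1(s_1)+J(q)+\cL_q(U)\ge U_1(s_1)+\sum_x\bar d_x\big(\rho_x+\hP_xU_{h+1}-U_h(s)\big).
\]
In the true MDP, $v_1(s_1)=U_1(s_1)+\sum_xd_x(\rho_x+P_xU_{h+1}-U_h(s))$, and each bracket is at most $1$. Put $\Sigma=\sum_x\bar d_x\V_xU_{h+1}$ and $\cE^\star=G^\star(\beta)/(\beta m)$. Subtracting and applying Lemma~\ref{lem:unif},
\begin{equation}\label{eq:comp}
v_1(s_1)-J(q)\le\frac\Delta m+\sum_x\bar d_x(P_x-\hP_x)U_{h+1}\le\frac\Delta m+\beta\Sigma+\cE^\star.
\end{equation}

To bound $\Sigma$, use $y^2-y'^2\le2y(y-y')$ and $U_h(s)\le\rho_x+\hP_xU_{h+1}$. For $N_x\ge1$ these give
\[
\V_xU_{h+1}\le\big(P_xU_{h+1}^2-U_h(s)^2\big)+2\rho_x+2U_h(s)(\hP_x-P_x)U_{h+1}.
\]
Summed against $d$, the first term telescopes to $-U_1(s_1)^2\le0$, so its sum against $\bar d$ is at most $\Delta/m$. The second term sums to at most $2$. For the third, apply Lemma~\ref{lem:unif} to the $m$-capped vector $\bar d_xU_h(s)$. Thus
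\[
\Sigma\le\Delta/m+2+2\beta\Sigma+2\cE^\star.
\]
Since $\beta\le1/4$, we get $\Sigma\le4+2\Delta/m+4\cE^\star$. Substitute this in \eqref{eq:comp}.
\end{proof}

\subsection{Proof of the main theorem}

If $\Cs>n$, the bound is trivial. Otherwise Algorithm~\ref{alg:off} considers the index $j_\star=1+\lceil\log_{1+\alpha}\Cs\rceil$. Write $m=m_{j_\star}$ and $z'=z_{j_\star}$. Then
\[
(1+\alpha)\Cs\le n/m\le(1+\alpha)^2\Cs,\qquad \log\min\{A,n/m\}\le\log K+1.
\]
Also $j_\star\le2\log(e\Cs)/\alpha$, so $z'\le cz$.

By Lemmas~\ref{lem:unif} and~\ref{lem:def}, with $\beta=\min\{1/4,\sqrt{(D+z')/m}\}$, the bounds
\[
G^\star(\beta)\le32(3D+z'),\qquad \Delta\le H(S+z')/\alpha
\]
both hold with probability at least $1-2e^{-z'}$. Lemma~\ref{lem:comp} then gives
\begin{equation}\label{eq:good}
v_1(s_1)-J(q^{j_\star})\le c\sqrt{\frac{D+z'}m}+c\,\frac{H(S+z')}{\alpha m}.
\end{equation}
Apply Lemma~\ref{lem:cert} to every pair $(m_j,z_j)$. The total failure probability is at most $\sum_j3\delta/(8j^2)+\delta/4<\delta$. On the remaining event, the selection rule gives
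\[
(1-4\alpha)W_1^{\hpi}(s_1)\le v_1(s_1)-J(q^{j_\star})+\pen(m,z').
\]
Insert \eqref{eq:good}, \eqref{eq:pen} and $1/m\le(1+\alpha)^2\Cs/n$, and multiply by $H/(1-4\alpha)$. This is the stated bound.

If $\Cs$ is known, the same argument applies to the single value $m=n/((1+\alpha)\Cs)$. It fails with probability at most $5e^{-z}=\delta$.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Fix $\eta$. Here $o(1)$ refers to $\min\{S,H,K,H/\eps\}\to\infty$ and is uniform in all other quantities. Set
\[
S'=\lfloor(S-1)/2\rfloor,\qquad k=\lfloor K/2\rfloor,\qquad
\zeta=3(1+\eta/4)\eps/H=o(1),\qquad p_h=\frac1{4h}.
\]
Call step $h$ \emph{active} if $\sqrt H\le h\le H-1$. Let $\theta_h=\zeta/(2\sqrt{hH})$ at active steps, and $\theta_h=0$ otherwise. Then $\sum_h\theta_h\le\zeta$, and at active steps
\begin{equation}\label{eq:par}
p_h=o(1),\qquad \theta_h/p_h\le2\zeta=o(1),\qquad \theta_h^2/p_h=\zeta^2/H.
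\end{equation}

\paragraph{Construction of hard instances}
Besides $s_1$, there are $S'$ states of class $+$ and $S'$ states of class $-$. Any remaining state is unreachable. The reward is $1$ in class $+$ and $0$ elsewhere. At step $1$, action $1$ leads to a uniformly random state among these $2S'$; we call this \emph{entering}. Every other action keeps the agent at $s_1$ for the rest of the episode.

An instance specifies a hidden action $a^\star_{h,s}\in[k]$ for each $h\ge2$ and each state $s$ in the two classes. From $(h,s,a)$, the next class is $+$ with probability
\[
\theta_h\mathbf 1\{a=a^\star_{h,s}\}+
\begin{cases}1-p_h&\text{if $s$ has class $+$,}\\ p_h&\text{if $s$ has class $-$,}\end{cases}
\]
and is $-$ otherwise. The next state is uniform within its class.

\paragraph{Values}
The hidden action gives the same advantage in both classes. By backward induction, $V_h^\star$ is constant on each class for $h\ge2$, and the difference $\Gamma_h$ between the classes satisfies
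\[
\Gamma_h=1+(1-2p_h)\Gamma_{h+1},\qquad\Gamma_{H+1}=0.
\]
The policy $\pi_\star$ that enters and then plays the hidden actions is optimal. Any other action at step $h\ge2$ loses exactly $\theta_h\Gamma_{h+1}$. Since $1-\frac1{2i}\ge\sqrt{(i-1)/i}$,
\[
\Gamma_{h+1}=\sum_{j=h}^{H-1}\prod_{i=h+1}^{j}\Big(1-\frac1{2i}\Big)
\ge\sum_{j=h}^{H-1}\sqrt{h/j}\ge2\sqrt h\,(\sqrt H-\sqrt h).
\]
Consequently, for $M_\eta$ large enough,
\begin{equation}\label{eq:R}
R:=\sum_h\theta_h\Gamma_{h+1}\ge\zeta\sum_{h\text{ active}}\big(1-\sqrt{h/H}\big)
=(1-o(1))\frac{\zeta H}3\ge(1+\eta/8)\eps.
\end{equation}

\paragraph{The reference policy}
Consider any policy that enters, and let $y_h$ be its probability of being in class $+$ at step $h$. Then $y_2=1/2$ and
\[
y_{h+1}-\tfrac12=(1-2p_h)(y_h-\tfrac12)+\theta_h\Pr(a_h=a^\star_{h,s_h}).
\]
So $0\le y_h-\frac12\le\zeta$. At each step $h\ge2$, each of the $2S'$ states therefore has probability between $(1-2\zeta)/(2S')$ and $(1+2\zeta)/(2S')$.

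Let $\mu$ enter with probability
\[
p_{\rm in}=\frac{1+2\zeta}{1-2\zeta}\cdot\frac k{\Cs}\le1,
\]
play action $2$ otherwise, and play uniformly on $[k]$ at later steps. The ratio $d_x^{\pi_\star}/d_x^\mu$ is at most $1/p_{\rm in}\le\Cs$ at step $1$. At later steps it is at most $\frac{1+2\zeta}{1-2\zeta}\cdot k/p_{\rm in}=\Cs$. All instances thus lie in $\mathcal M_{\Cs}$, and they share the same $\mu$ and rewards. For every triple in the two classes,
\begin{equation}\label{eq:count}
\E N_x\le np_{\rm in}\frac{1+2\zeta}{2S'k}=(1+o(1))\frac n{S\Cs}.
\end{equation}

\paragraph{A hidden action cannot be found}
We follow the likelihood ratio argument of Wolfowitz's strong converse~\cite{wolf}. Fix an active step $h$, a state $s$ in one of the classes, and all hidden actions other than $a^\star_{h,s}$. Let $\Pr_a$ be the law of the data when $a^\star_{h,s}=a$. Let $\Pr_0$ be the law when the perturbation at $(h,s)$ is removed.

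Under $\Pr_a$, the log-likelihood ratio $\Lambda_a=\log(d\Pr_a/d\Pr_0)$ is a sum of $n$ i.i.d.\ terms, one per episode. A term is zero unless the episode visits $(h,s,a)$. Given a visit, it is the log-likelihood ratio of $\mathrm{Ber}(p_h\pm\theta_h)$ to $\mathrm{Ber}(p_h)$, evaluated at a draw from the former. By \eqref{eq:par} and Taylor's theorem, its conditional mean is
\[
(1+o(1))\frac{\theta_h^2}{2p_h}=(1+o(1))\frac{\zeta^2}{2H},
\]
and its conditional second moment is $O(\zeta^2/H)$. By \eqref{eq:count} and the assumed bound on $n$, for large $M_\eta$,
\[
\E_a\Lambda_a\le(1+o(1))(1-\eta)(1+\eta/4)^2\log K\le(1-\eta/3)\log k,\qquad
\mathrm{Var}_a\Lambda_a=O(\log k).
\]
Split according to whether $\Lambda_a\le(1-\eta/4)\log k$. A change of measure and Chebyshev's inequality give
\[
\E_a\hpi_h(a|s)\le k^{1-\eta/4}\,\E_0\hpi_h(a|s)+O\Big(\frac1{\eta^2\log k}\Big).
\]
Averaging over $a\in[k]$,
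\begin{equation}\label{eq:id}
\frac1k\sum_{a=1}^k\E_a\hpi_h(a|s)\le k^{-\eta/4}+O\Big(\frac1{\eta^2\log k}\Big)=o(1).
\end{equation}

\paragraph{From identification to suboptimality}
Changing $\hpi$ so that it enters can only increase its value. After this change, each state has probability at most $1/S'$ at each step $h\ge2$. Summing the losses of non-hidden actions gives
\[
V_1^\star(s_1)-V_1^{\hpi}(s_1)\ge R(1-\Xi),\qquad
\Xi=\frac1R\sum_{h\text{ active}}\frac{\theta_h\Gamma_{h+1}}{S'}\sum_s\hpi_h(a^\star_{h,s}|s),
\]
where $s$ ranges over the two classes. Draw all hidden actions independently and uniformly from $[k]$. By \eqref{eq:id}, $\E\Xi=o(1)$. By \eqref{eq:R}, $\eps$-optimality requires $\Xi\ge\eta/9$. Markov's inequality shows that this has probability $o(1)$ on average over instances. For large $M_\eta$, it has probability at most $\eta$ on some instance.\qed

\subsection{Proof of Corollary~\ref{cor:off}}

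Let $n_0=\frac29H^3S\Cs\log K/\eps^2$ and fix $\eta\in(0,1-\delta)$. Since $H/\eps\ge\log H\to\infty$, Theorem~\ref{thm:low} eventually gives $n_{\rm off}>(1-\eta)n_0$.

For the upper bound, take $n=\lceil(1+\eta)n_0\rceil$ in Theorem~\ref{thm:off} with known $\Cs$. Choose $\alpha$, depending only on $\eta$, so that the first term is at most $(1+\eta)^{-1/4}\eps$. With constants depending on $\eta$ and $\delta$, the other two terms are
\[
O\Big(\frac\eps{\sqrt{\log K}}\Big)\qquad\text{and}\qquad
O\Big(\eps\cdot\frac\eps H\cdot\frac\iota{\log K}\Big).
\]
If $K=A$, then $\iota=O(\log K)$. If $K=\Cs$, then $\iota\le\log(e+n/S)=O(\log K+\log H+\log(H/\eps))$. Since $\eps/H\le1/\log H$, both terms are $o(\eps)$. Hence eventually $n_{\rm off}\le\lceil(1+\eta)n_0\rceil$. As $\eta$ can be arbitrarily small, the corollary follows.\qed

\section{Proofs for Section~\ref{sec:hyb}}\label{app:hyb}

\subsection{Total overestimation}

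Let $T_0=0,T_1,\dots$ be a random walk whose i.i.d.\ increments have mean $-b<0$ and finite variance $\sigma^2$. The Kac--Spitzer identity~\cite{spit} and Kingman's inequality~\cite{king} state, respectively, that
\begin{equation}\label{eq:rw}
\sum_{k\ge1}\frac{\E(T_k)_+}k=\E\sup_{k\ge0}T_k,\qquad
\E\sup_{k\ge0}T_k\le\frac{\sigma^2}{2b}.
\end{equation}
Let $m=n/(2\Cs)$ and $\lambda=\sqrt{D/m}$. For $N_x\ge1$ define
\[
b_x=\frac1{\lambda N_x},\qquad \xi_x^t=(\hP_x^t-P_x)v_{h+1},\qquad u_x^t=(\xi_x^t-b_x)_+,
\]
and put $u_x^t=0$ if $N_x=0$.

\begin{lemma}\label{lem:over}
$\E\sum_{t=1}^n\sum_xd_x^{\pi^t}u_x^t\le\frac32\lambda n$.
\end{lemma}

\begin{proof}
Both $\pi^t$ and $u^t$ are determined before round $t$. Inside the expectation we may therefore replace $d_x^{\pi^t}$ by the indicator that round $t$ visits $x$. Each visit increases the sample count at $x$ by one, so the left side is at most
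\[
\E\sum_{x:N_x\ge1}\ \sum_{k\ge1}\big((\hP_{x,k}-P_x)v_{h+1}-b_x\big)_+.
\]
The number $b_x$ is $\cF_h$-measurable, and the stack at $x$ is independent of $\cF_h$. Apply \eqref{eq:rw} conditionally on $\cF_h$, with $T_k=k((\hP_{x,k}-P_x)v_{h+1}-b_x)$. The inner sum has conditional expectation at most $\sigma_x^2/(2b_x)=\lambda N_x\sigma_x^2/2$. Lemma~\ref{lem:budget} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyb}}

Take $\alpha=1/8$ in the definitions of $\phi$, $\chi$ and $\cE$. Fix a round $t$, and write $W=W^{\pi^t}$. Define the truncated value of the rewards $u^t$ in the true MDP by
\[
Y_h(s)=\min\Big\{1,\ \sum_a\pi_h^t(a|s)\big(u_x^t+P_xY_{h+1}\big)\Big\}.
\]
Then $Y_1(s_1)\le\sum_xd_x^{\pi^t}u_x^t$. Let
\[
F=v-\phi(W)+\chi(Y)\ge Y\ge0,\qquad q'_x=q_x^t\,\mathbf 1\{F_h(s)<\tau_h\}.
\]
The vector $q'$ is $m$-capped and proportional to $\pi^t$ at each state. Wherever it is nonzero, $Y_h(s)<1$, so the truncation defining $Y_h(s)$ is inactive. Lemma~\ref{lem:tr}(c) thus applies to $q'$ with $B=Y$, $u=u^t$ and $u'=0$. Lemmas~\ref{lem:flow} and~\ref{lem:tr} give
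\[
J(q^t)\le F_1(s_1)+\ip{q'}{\xi^t-u^t}+3\cE.
\]
We have $\xi_x^t-u_x^t\le b_x$, and \eqref{eq:cap} gives $\ip{q'}b\le D/(\lambda m)=\lambda$. Since $\phi(y)\ge y/2$ and $\chi(y)\le2y$,
\begin{equation}\label{eq:round}
\tfrac12W_1^{\pi^t}(s_1)\le v_1(s_1)-J(q^t)+2\sum_xd_x^{\pi^t}u_x^t+\lambda+3\cE.
\end{equation}

By Jensen's inequality, Lemma~\ref{lem:unif} gives $\E\cE\le cD\iota/m$ and $\E G^\star(\beta)\le96D$. Likewise, Lemma~\ref{lem:def} with slack $1$ gives $\E\Delta\le D$. Since $\hP^t$ is admissible, Lemma~\ref{lem:comp} with $\beta=\min\{1/4,\lambda\}$ yields
\[
\E\big[v_1(s_1)-J(q^t)\big]\le c\,(\lambda+D/m).
\]
Average \eqref{eq:round} over $t$, take expectations, and apply Lemma~\ref{lem:over}. We obtain
\[
\E W_1^{\hpi}(s_1)\le c\Big(\sqrt{\frac Dm}+\frac{D\iota}m\Big).
\]
Multiplying by $H$ proves the first claim.

For the second, take $n=\lceil c_1H^3S\Cs/\eps^2\rceil$ with $c_1\ge3$. Then $\iota\le c(\log c_1+\log(H\Cs)+\log(H/\eps))$. When $\eps\le H/\log(H\Cs)$, this gives $(\eps/H)\iota\le c\log c_1$. The expected suboptimality is thus at most $c(c_1^{-1/2}+c_1^{-1}\log c_1)\eps$, which is at most $\eps$ for a large absolute constant $c_1$.\qed

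\end{document}
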